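\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\bullet$}\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tmat}{\mathbf{T}}
\newcommand{\Svv}{\vec{\mathbf{S}}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Prob}{\operatorname{Prob}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Worst-Case Capacity of Timing Channels\\ with Identical Quanta at Heavy Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

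\begin{document}
\maketitle
\begin{center}
{\bf Abstract}
\end{center}
{\small\em A source emits identical quanta at average rate $\rho$. They reach a
target after independent, identically distributed first-passage times of mean
$1/\lambda$, and the target sees only the sorted arrival times. The capacity
bound of Rose, Mian and Song for an arbitrary first-passage density,
$\max\{\log(\lambda/\rho),0\}$ nats per quantum, is void once $\rho\ge\lambda$. We
find, to two terms as $\rho/\lambda\to\infty$, the best bound that depends on the
density only through its mean. The infimum of the capacity over all densities of
mean $1/\lambda$ is $\lambda\,[\,2\ell^2+(2\alpha+o(1))\,\ell^{4/3}\,]$ nats per
unit time, where $\ell=\frac{1}{2\pi}\log(\rho/\lambda)$ and
$-\alpha=-2.338\ldots$ is the first zero of the Airy function. The densities that
attain this expansion vary with $\rho/\lambda$ and are built from Coulomb wave
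functions. We also give an explicit lower bound at finite load.}

\section{Introduction}

A cell that signals with molecules can choose when to release them, but it has
little say in how long each one travels. A transmitter crossing a synapse, a
transcript leaving the nucleus and a hormone carried in the blood all arrive
after random delays, and molecules of one species carry no labels that would
match arrivals to releases. The delay distribution depends on geometry, flow and
binding along the way, and often little more than its mean is known. It is
therefore natural to ask how much communication a mean delay guarantees, whatever
the transport mechanism may be.

Rose, Mian and Song \cite{rms} posed this question for a channel in which
identical quanta are emitted at rate $\rho$ and delayed independently with mean
$1/\lambda$. Their model is an infinite-server relative of the queueing channels
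of Anantharam and Verd\'u \cite{av} and Sundaresan and Verd\'u \cite{sv}. With
$\chi=\lambda/\rho$, they showed that every first-passage density supports
$\max\{\log\chi,0\}$ nats per quantum, and they refined the bound for exponential
first passage. Rose and Mian \cite{rm1,rm2} later added an upper bound for the
exponential case. They also showed that the exponential density is not the worst
one even for a single quantum with a deadline.

These lower bounds are informative when few quanta are in transit. At heavy load,
$\chi\ll1$, they guarantee at most $\lambda$ nats per unit time, however many
quanta are spent. Other work indicates that more is possible. Capacity is infinite
when the supply of particles is unlimited \cite{eckford}, and also, for exponential
delays, when time can be subdivided without limit \cite{ks}. With a fixed number of
time slots, mutual information grows as the logarithm of the number of molecules
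\cite{ec}. For Brownian transport of particles with a controlled lifetime, rates
that grow polylogarithmically in the number of particles are achievable
\cite{fmeg}. We know of no earlier bound that depends only on the mean delay and
grows with $\rho$, and of no determination of the worst case.

Here we show that the smallest capacity compatible with a mean delay $1/\lambda$ is
\be\label{eq:intro}
\lambda\left[\frac{1}{2\pi^2}\log^2\frac1\chi
+\left(\frac{2\alpha}{(2\pi)^{4/3}}+o(1)\right)\log^{4/3}\frac1\chi\right]
\qquad(\chi\to0)
\ee
nats per unit time, where $\alpha=2.338\ldots$ is the modulus of the first Airy
zero. Thus neither term can be improved by a bound that uses only the mean.

The argument treats the first-passage density as a filter acting on the emission
schedule. A causal filter can attenuate a band of frequencies only by delaying its
input, as in the logarithmic integral of Paley and Wiener \cite{pw}. This yields
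the first term of (\ref{eq:intro}). The filter must also have a nonnegative impulse
response, which costs additional delay and yields the second term.

We begin by defining the channel and bounding its mutual information in terms of a
frequency response. We then relate attenuation to mean delay and obtain lower
bounds on capacity. Finally we construct first-passage densities for which no
emission strategy does better than (\ref{eq:intro}). The two halves are combined in
Theorem~\ref{thm:main}.

\section{Problem Definition}

We use the model of \cite{rms}. In one channel use, $M$ quanta are emitted at times
$\Tmat=(T_1,\ldots,T_M)\in[0,\tau]^M$, where $\tau=M/\rho$. The law of $\Tmat$ is
arbitrary, and emission times may coincide. Quantum $m$ arrives at $S_m=T_m+D_m$.
The $D_m$ are independent of $\Tmat$ and i.i.d., with a density $g$ on $[0,\infty)$
of mean $1/\lambda$. The receiver observes the sorted vector $\Svv$. The capacities
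per quantum and per unit time are
\be\label{eq:cap}
C_q=\lim_{M\to\infty}\frac1M\sup_{\Tmat}I(\Svv;\Tmat),
\qquad
C_t=\rho\,C_q=\lim_{M\to\infty}\frac1\tau\sup_{\Tmat}I(\Svv;\Tmat).
\ee
Our lower bounds hold for the limit inferior and our upper bounds for the limit
superior, so nothing depends on the existence of these limits. Logarithms are
natural unless a base is shown.

The object of study is the worst-case capacity
$$
C_t^*=\inf\left\{C_t:\ g\text{ is a density on }[0,\infty)\text{ with mean }1/\lambda\right\}.
$$
Changing the unit of time shows that $C_t^*/\lambda$ depends only on
$\chi=\lambda/\rho$. We write
$$
\ell=\frac1{2\pi}\log\frac1\chi .
$$

For comparison, Theorem 6 of \cite{rms} is the bound $C_q\ge\max\{\log\chi,0\}$ for
every $g$. In nats per unit time it is at most $\lambda/e$. The series in Theorem 8
of \cite{rms}, for exponential $g$, sums to $E[\log(\chi(N+1))]$ with $N$ Poisson of
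mean $1/\chi$. By Jensen's inequality this is at most $\log(1+\chi)$, which is less
than $\lambda$ nats per unit time.

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, with the same notation for
measures, $a_+=\max\{a,0\}$ and $\sinc x=(\sin x)/x$. The letter $K$ denotes a
constant that may change from line to line. The zeros of the Airy function $\Ai$
are real and simple, and we denote them by $-\alpha=a_1>a_2>\cdots$.

\section{Mutual Information Between Slot Counts}

For a lower bound we may restrict both transmitter and receiver to slots of width
$\Delta$. We then bound the equivocation by the error of a linear estimator, a
device used for intersymbol interference channels by Ozarow and Wyner \cite{ow}.

Let $X$ be a nonnegative integer random variable with mean $\mu\le\rho\Delta$ and
variance $v\in(0,\infty)$. Put
$$
p_j=\Prob\{\lfloor D/\Delta\rfloor=j\},\qquad
\hat p(\theta)=\sum_jp_je^{-ij\theta}.
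$$
Fix $\epsilon\in(0,1)$ and let $n'=\lfloor\tau/\Delta\rfloor$ and
$n=\lfloor(1-\epsilon)n'\rfloor$. Ignoring for a moment the requirement that exactly
$M$ quanta be sent, emit $X_k$ quanta at time $k\Delta$ for $0\le k<n$, where the
$X_k$ are independent copies of $X$. Let $Y_j$ count the arrivals in
$[j\Delta,(j+1)\Delta)$ for $0\le j<n'$.

We have $E[\Yv|\Xv]=\Gm\Xv$, where $G_{jk}=p_{j-k}$ and $\|\Gm\|\le1$. Given $\Xv$,
the vector $\Yv$ is a sum of independent multinomial vectors, so its covariance is
at most $\operatorname{diag}(\Gm\Xv)$. Hence $\mathbf N=\Yv-\Gm\Xv$ is uncorrelated
with $\Xv$ and has covariance at most $\mu\Id$. Define
$$
\Sigma=(v^{-1}\Id+\mu^{-1}\Gm^{\top}\Gm)^{-1}.
$$
The estimator $E\Xv+\mu^{-1}\Sigma\Gm^\top(\Yv-E\Yv)$ has error
$v^{-1}\Sigma(\Xv-E\Xv)-\mu^{-1}\Sigma\Gm^\top\mathbf N$, whose covariance is at most
$\Sigma$. With $\mathbf U$ independent and uniform on $[0,1)^n$, the maximum entropy
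property of the Gaussian \cite{cover} gives
$$
H(\Xv|\Yv)=h(\Xv+\mathbf U|\Yv)\le\tfrac12\log\det\left(2\pi e\,(\Sigma+\Id/12)\right).
$$
Since $\Id\preceq(v^{-1}+\mu^{-1})\Sigma$, we obtain
\be\label{eq:logdet}
I(\Xv;\Yv)\ge\frac12\log\det\left(\Id+\frac v\mu\Gm^\top\Gm\right)-n\gamma,
\ee
where
\be\label{eq:gamma}
\gamma=\frac12\log(2\pi ev)-H(X)+\frac12\log\left(1+\frac1{12\mu}+\frac1{12v}\right).
\ee

If $\Gm$ included all rows $j\ge0$, then $\Gm^\top\Gm$ would be the $n\times n$
Toeplitz matrix with symbol $|\hat p|^2$. The omitted rows have operator norm at
most $\sum_{j>n'-n}p_j$, which tends to zero. Szeg\H o's theorem \cite{gs} says that
$n^{-1}\log\det$ of the Toeplitz matrices of a positive continuous symbol converges
to the mean of the logarithm of the symbol. It therefore evaluates the limit of the
determinant term in (\ref{eq:logdet}).

It remains to meet the budget. The event $\mathcal A=\{\sum_kX_k\le M\}$ has
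probability tending to one, because $n\mu\le(1-\epsilon)M$. Draw $\Xv$ conditionally
on $\mathcal A$ and emit all unused quanta at time $\tau$, where they cannot affect
$\Yv$. This is an admissible input with $I(\Svv;\Tmat)\ge I(\Xv;\Yv|\mathcal A)$.
Moreover,
$$
I(\Xv;\Yv)\le\log2+I(\Xv;\Yv|\mathcal A)+\Prob\{\mathcal A^c\}H(\Xv|\mathcal A^c).
$$
If $P_X$ is the mass function of $X$, the last term is at most
$\sum_kE[\mathbf 1_{\mathcal A^c}\log(1/P_X(X_k))]$. This is $o(n)$, since the
variables $\log(1/P_X(X_k))$ are identically distributed and integrable. Letting
$M\to\infty$ and then $\epsilon\to0$ proves the following.

\begin{theorem}\label{thm:slots}
Let $\Delta>0$, and let $X$ be a nonnegative integer random variable with mean
$\mu\le\rho\Delta$ and variance $v\in(0,\infty)$. For every first-passage density,
$$
\Delta\,C_t\ge\frac1{4\pi}\int_{-\pi}^{\pi}
\log\left(1+\frac v\mu|\hat p(\theta)|^2\right)d\theta-\gamma ,
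$$
with $\gamma$ as in (\ref{eq:gamma}).
\end{theorem}

\section{Attenuation and Mean Delay}

Theorem~\ref{thm:slots} is useful if $|\hat p|$ cannot be very small on too large a
set. We now quantify this for an arbitrary random variable $V\ge0$ with finite mean.
Its attenuation is the even, nonnegative function
$$
u(\omega)=-\log\left|E\,e^{-i\omega V}\right|.
$$

\subsection{Causality}

The function $Ee^{-sV}$ is bounded and analytic for $\Re s>0$ and continuous up to
the boundary. The logarithm of the modulus of such a function is at most the Poisson
integral of its boundary values \cite[Ch.~II]{garnett}. Since $u$ is even, this reads
\be\label{eq:poisson}
\log\left|Ee^{-sV}\right|\le-\frac1\pi\int_{-\infty}^\infty
\Re\left(\frac{s}{s^2+\omega^2}\right)u(\omega)\,d\omega ,
\ee
and the kernel is positive. For real $s>0$ the left side is at least $-sEV$ by
Jensen's inequality. Dividing by $s$ and letting $s\downarrow0$ gives the classical
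bound
\be\label{eq:causal}
EV\ge\frac1\pi\int_{-\infty}^\infty\frac{u(\omega)}{\omega^2}\,d\omega .
\ee

\subsection{Positivity and the Airy Function}

Inequality (\ref{eq:causal}) will give the leading term of the capacity. For the next
term we need a quadrature formula at the Airy zeros. Formulas of this kind are due to
Levin and Lubinsky \cite{ll}, and we include a proof under the growth condition that
we use. Put $\zeta(x)=\frac23x^{3/2}$ for $0\le\arg x\le\pi$.

\begin{lemma}\label{lem:quad}
Let $F$ be entire and real on the real axis, with
$|F(x)|\le K(1+|x|)^{-3/2}|e^{-2\zeta(x)}|$ for $\Im x\ge0$. Then
$$
\int_{-\infty}^\infty F(x)\,dx=\sum_{n\ge1}\frac{F(a_n)}{\Ai'(a_n)^2}.
$$
\end{lemma}

\begin{Proof}
We use the connection formula, Wronskian and asymptotics of \cite[\S\S9.2, 9.7]{dlmf}.
Let
$$
\Psi(x)=\frac{\Bi(x)}{\Ai(x)}-i=\frac{2e^{-i\pi/6}\Ai(xe^{-2\pi i/3})}{\Ai(x)}.
$$
For large $x$ in the upper half-plane the numerator is $O(|x|^{-1/4}|e^{\zeta}|)$,
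while
$$
\Ai(x)=\begin{cases}
(2\sqrt\pi)^{-1}x^{-1/4}e^{-\zeta}\,(1+o(1)),&0\le\arg x\le 2\pi/3,\\[2pt]
\pi^{-1/2}(-x)^{-1/4}\left[\cos(i\zeta-\pi/4)+o(|e^{-\zeta}|)\right],&2\pi/3\le\arg x\le\pi .
\end{cases}
$$
Choose radii $r_j$ with $\frac23r_j^{3/2}=(j+\frac14)\pi$. On $|x|=r_j$ in the second
sector, $i\zeta-\pi/4$ stays at distance at least $\pi/2$ from the zeros of the cosine.
The cosine therefore has modulus at least $|e^{-\zeta}|/K$. It follows that
$|\Psi|\le K|e^{2\zeta}|$ on the whole upper semicircle, and the integral of $F\Psi$
over it is $O(r_j^{-1/2})$.

The Wronskian $\Ai\Bi'-\Ai'\Bi=1/\pi$ shows that $\Psi$ has residue
$-1/(\pi\Ai'(a_n)^2)$ at $a_n$. Apply Cauchy's theorem to the half-disc, indented above
the $a_n$, and take imaginary parts. Since $\Im\Psi=-1$ on the real axis,
$$
-\int_{-r_j}^{r_j}F(x)\,dx+\sum_{|a_n|<r_j}\frac{F(a_n)}{\Ai'(a_n)^2}=O(r_j^{-1/2}).
$$
Now let $j\to\infty$.
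\end{Proof}

The same asymptotics give $|\Ai(x)|\le K(1+|x|)^{-1/4}|e^{-\zeta}|$ for $\Im x\ge0$.
Hence the lemma applies to $\Ai(x)^2/(x+\alpha)$, which vanishes at every $a_n$, and
\be\label{eq:zero}
\int_{-\infty}^\infty\frac{\Ai(x)^2}{x+\alpha}\,dx=0 .
\ee

A quadrature with positive weights confines the mean of a nonnegative function to one
side of the extreme node. This is Chebyshev's argument for polynomials
\cite[Ch.~VII]{szego}, and we adapt it as follows.

\begin{lemma}\label{lem:airy}
Let $Z$ be a real random variable with finite mean. Suppose that $Ee^{-sZ}$ exists and
satisfies $|Ee^{-sZ}|\le|e^{s^3/12}|$ whenever $\Re s>0$. Then $EZ\ge\alpha$.
\end{lemma}

\begin{Proof}
On the line $s=\sigma+i\omega$, $\sigma>0$, the transform is at most
$\exp(\sigma^3/12-\sigma\omega^2/4)$ in modulus. By Fourier inversion, $-Z$ has the
density
$$
p(x)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}E[e^{-sZ}]\,e^{-sx}\,ds .
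$$
This function is entire and does not depend on $\sigma$. A Gaussian integral gives, for
$\delta>0$,
$$
|p(x+\delta)|\le(\pi\sigma)^{-1/2}
\exp\left(\frac{\sigma^3}{12}-\sigma\Re x+\frac{(\Im x)^2}{\sigma}-\sigma\delta\right).
$$
For $\Im x\ge0$ write $\sqrt x=b+ib'$ with $b,b'\ge0$, and take $\sigma=2b+1/(1+|x|)$.
The first three terms of the exponent are at most
$-\frac43b^3+4bb'^2+K=-2\Re\zeta+K$. Thus
$$
|p(x+\delta)|\le K(1+|x|)^{1/2}e^{-2\delta b}\,|e^{-2\zeta}| .
$$
The function
$$
q_\delta(x)=\left(\frac{\sinh(\delta\sqrt x/3)}{\delta\sqrt x/3}\right)^6
$$
is entire, nonnegative on the real axis, and at most $1$ for $x\le0$. It obeys
$|q_\delta(x)|\le K_\delta(1+|x|)^{-3}e^{2\delta b}$. Lemma~\ref{lem:quad} therefore
applies to $F(x)=(x+\alpha)p(x+\delta)q_\delta(x)$. Every $F(a_n)$ is nonpositive, so
$\int F\le0$. Separating positive and negative parts gives
$$
E\left[(\alpha-\delta-Z)_+\,q_\delta(-Z-\delta)\right]
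\le E\left[(Z+\delta-\alpha)_+\,q_\delta(-Z-\delta)\right]
\le E(Z+\delta-\alpha)_+ .
$$
As $\delta\downarrow0$ we have $q_\delta(-Z-\delta)\to1$ pointwise. Fatou's lemma yields
$E(\alpha-Z)_+\le E(Z-\alpha)_+$, which is the claim.
\end{Proof}

\subsection{A Two-Term Tradeoff}

For $c>2$ define
$$
\mathcal J_c(V)=EV+\frac1{4\pi}\int_{-c}^{c}\left(\pi c-u(\omega)\right)_+d\omega .
$$
The first term measures delay. The second measures how much of the spectrum escapes
attenuation by the factor $e^{-\pi c}$.

\begin{theorem}\label{thm:tradeoff}
As $c\to\infty$, uniformly over random variables $V\ge0$ with finite mean,
$$
\mathcal J_c(V)\ge2c+(\alpha-o(1))\,c^{1/3}.
$$
\end{theorem}

\begin{Proof}
Let $w=\min\{u,\pi c\}\mathbf 1_{|\omega|\le c}$ and
$w_0=\pi c\,\mathbf 1_{2<|\omega|\le c}$. We have
$$
\frac1\pi\int_{-c}^c\left(\frac{w_0}{\omega^2}+\frac{\pi c-w_0}{4}\right)d\omega=2c-2,
$$
and $(w-w_0)(\omega^{-2}-\frac14)\ge0$ everywhere. Therefore
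$\mathcal J_c(V)=2c-2+E_1+E_2$, where
$$
E_1=EV-\frac1\pi\int\frac{w}{\omega^2}\,d\omega,\qquad
E_2=\frac1\pi\int|w-w_0|\left|\frac1{\omega^2}-\frac14\right|d\omega .
$$
Both terms are nonnegative, the first by (\ref{eq:causal}).

If the theorem fails, there are $\beta<\alpha$ and a sequence of pairs $(c,V)$ with
$c\to\infty$ and $E_1+E_2\le\beta c^{1/3}$. Put $\epsilon=c^{-1/6}$ and
$$
m_j=\frac1\pi\int_{|\omega|>\epsilon}\frac{w(\omega)}{\omega^j}\,d\omega,\qquad j=2,4 .
$$
Since $w_0=0$ near the origin,
\be\label{eq:meanZ}
EV-m_2\le E_1+\frac{E_2}{1-\epsilon^2/4}\le(\beta+o(1))c^{1/3}.
\ee

Next we estimate $m_4$. With $w_0$ in place of $w$ it would equal $c/12+o(1)$. The set
$\{||\omega|-2|\le\epsilon\}$ contributes $O(c\epsilon)$ to the difference. On the rest
of $\{|\omega|>\epsilon\}$ we have $\omega^{-4}\le4\epsilon^{-2}|\omega^{-2}-\frac14|$,
so the contribution there is at most $4\epsilon^{-2}E_2=O(c^{2/3})$. Hence
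$m_4=c/12+o(c)$.

In (\ref{eq:poisson}) we may replace $u$ by the smaller function
$w\mathbf 1_{|\omega|>\epsilon}$. Using
$$
\frac s{s^2+\omega^2}=\frac s{\omega^2}-\frac{s^3}{\omega^2(\omega^2+s^2)},
$$
we find, for $\Re s>0$ and $|s|\le\epsilon/2$,
$$
\log|Ee^{-sV}|\le\Re\left(-m_2s+m_4s^3\right)+O\left(m_4|s|^5/\epsilon^2\right).
$$
Set $Z_c=(V-m_2)/c^{1/3}$ and replace $s$ by $s/c^{1/3}$. For every fixed $s$ with
$\Re s>0$,
\be\label{eq:limitZ}
\limsup|Ee^{-sZ_c}|\le|e^{s^3/12}| .
\ee
Taking $s$ real shows that the negative parts of the $Z_c$ are uniformly integrable.
Together with (\ref{eq:meanZ}), this bounds $E|Z_c|$, so a subsequence converges in law
to some $Z$. By Fatou's lemma for the positive parts, $Z$ has finite mean and
$EZ\le\beta$. The bound (\ref{eq:limitZ}) at $2\Re s$ makes $e^{-sZ_c}$ uniformly
integrable, so $|Ee^{-sZ}|\le|e^{s^3/12}|$. This contradicts Lemma~\ref{lem:airy}.
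\end{Proof}

\section{Lower Bounds on Channel Capacity}

\subsection{An Explicit Bound at Finite Load}

Let $X$ be geometric with mean $\mu=\rho\Delta\ge1$. Then $v=\mu(\mu+1)$ and
$$
H(X)-\tfrac12\log v=(\mu+\tfrac12)\log(1+1/\mu)\ge1 ,
$$
so $\gamma\le\frac12\log(2\pi/e)+\frac12\log\frac98<\frac12$. Let $u$ be the attenuation
of $\lfloor D/\Delta\rfloor$ and put $\Lambda=\frac12\log(1+\mu)$.
Theorem~\ref{thm:slots} gives
\be\label{eq:geo}
\Delta\,C_t\ge\frac1{2\pi}\int_{-\pi}^\pi(\Lambda-u(\theta))_+\,d\theta-\frac12 .
\ee

Here $u$ has period $2\pi$, and $\sum_k(\theta+2\pi k)^{-2}=1/(4\sin^2(\theta/2))$. Thus
(\ref{eq:causal}) implies
$$
\int_{-\pi}^\pi\frac{u(\theta)}{\sin^2(\theta/2)}\,d\theta\le\frac{4\pi}{\lambda\Delta}.
$$
Let $\theta_0=2\arctan(\lambda\Delta\Lambda/\pi)$ and
$k(\theta)=\sin^2(\theta_0/2)/\sin^2(\theta/2)$. Integrating the elementary inequality
$(\Lambda-u)_+\ge\Lambda\min\{1,k\}-ku$ gives
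$$
\int_{-\pi}^\pi(\Lambda-u)_+\,d\theta\ge2\Lambda\theta_0
+4\sin^2\frac{\theta_0}2\left(\Lambda\cot\frac{\theta_0}2-\frac\pi{\lambda\Delta}\right)
=2\Lambda\theta_0 .
$$
Substituting in (\ref{eq:geo}) and writing $\beta=\lambda\Delta$, we have proved:

\begin{theorem}\label{thm:explicit}
{\bf [Explicit bound for every first-passage density]}

For every density $g$ on $[0,\infty)$ with mean $1/\lambda$, every $\chi>0$ and every
$\beta\ge\chi$,
$$
C_t\ge\frac\lambda\beta\left[\frac{\log(1+\beta/\chi)}{\pi}
\arctan\left(\frac{\beta\log(1+\beta/\chi)}{2\pi}\right)-\frac12\right].
$$
\end{theorem}

For example, $(\chi,\beta)=(10^{-2},2)$, $(10^{-3},1)$ and $(10^{-6},\frac14)$ give
$C_t\ge0.62\lambda$, $1.3\lambda$ and $5.2\lambda$, respectively.

\subsection{The Heavy-Load Bound}

To reach the second term of (\ref{eq:intro}) we need narrower slots, and hence an input
with negligible $\gamma$. Define $c$ by $c^4e^{2\pi c}=1/\chi$, so that
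$c=\ell+O(\log\ell)$. Choose the unit of time so that $1/\lambda=c$. Then
$\rho=c^3e^{2\pi c}$. Take
$$
\Delta=\pi/c,\qquad\mu=\lfloor\rho\Delta\rfloor,\qquad\sigma=\mu/c ,
$$
and let
$$
\Prob\{X=j\}=\frac1{Z_0}\,e^{-(j-\mu)^2/(2\sigma^2)},\qquad j=0,1,\ldots,2\mu ,
$$
where $Z_0$ is the normalizing constant.

This input has mean $\mu$. Comparing sums with integrals gives $v/\sigma^2\to1$ and
$Z_0\ge\sqrt{2\pi}\,\sigma(1-e^{-c^2/2})-1$. In particular
$v/\mu\ge\mu/(2c^2)\ge e^{2\pi c}$ for large $c$. Since $H(X)=\log Z_0+v/(2\sigma^2)$ and
$\log a\le a-1$,
$$
\gamma\le\log\frac{\sqrt{2\pi}\,\sigma}{Z_0}+O(1/\mu)\le Ke^{-c}.
$$

Now let $u$ be the attenuation of $V=\Delta\lfloor D/\Delta\rfloor$. Then $EV\le c$ and
$|\hat p(\omega\Delta)|=e^{-u(\omega)}$. By Theorems~\ref{thm:slots} and
\ref{thm:tradeoff},
$$
C_t\ge\frac1{2\pi}\int_{-c}^c(\pi c-u)_+\,d\omega-\frac\gamma\Delta
\ge2\left(\mathcal J_c(V)-c\right)-o(1)
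\ge2c+(2\alpha-o(1))c^{1/3}.
$$
None of the error terms depends on $g$. We multiply by $1/\lambda=c$ and note that
$c^2=\ell^2+O(\ell\log\ell)$ to obtain:

\begin{theorem}\label{thm:lower}
{\bf [Heavy-load bound for every first-passage density]}

As $\chi\to0$, uniformly over densities $g$ on $[0,\infty)$ with mean $1/\lambda$,
$$
C_t\ge\lambda\left[2\ell^2+(2\alpha-o(1))\,\ell^{4/3}\right].
$$
\end{theorem}

\section{Worst-Case First Passage}

We now show that Theorem~\ref{thm:lower} is sharp. In this section $c$ is a large
integer, and all constants are independent of $c$ unless they carry it as a subscript.
The first-passage density will be
\be\label{eq:gc}
g_c=g_{\rm e}*\kappa*g_0 .
\ee
The factor $g_0$ is a nearly ideal low-pass filter and accounts for almost all of the
delay. The factor $g_{\rm e}(t)=e^{-t}\mathbf 1_{t\ge0}$ makes the arrivals comparable to
a Poisson process. The factor
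$$
\kappa(dt)=(1-A^{-1})\,\delta_0(dt)+A^{-2}e^{-t/A}\mathbf 1_{t\ge0}\,dt,\qquad A=c^8,
$$
holds a small fraction of the quanta for a long time. This limits what the transmitter
can gain by letting the channel fall quiet. Each of $g_{\rm e}$ and $\kappa$ has mean $1$.

\subsection{A Low-Pass Density with Small Mean}

Let $y$ be the entire solution of
$$
t\,y''+(t-c)\,y=0,\qquad y(0)=0,\quad y'(0)=1 .
$$
It is a multiple of a regular Coulomb wave function \cite[Ch.~33]{dlmf}. We derive the
estimates we need directly from the equation. Gronwall's inequality along rays gives
$|y(t)|\le K_c(1+|t|)^ce^{|t|}$, so $y$ has exponential type at most $1$.

{\em The negative axis.} The function $y'^2+(1-c/t)y^2$ has derivative $cy^2/t^2\ge0$ and
tends to $1$ at the origin. Hence
\be\label{eq:neg}
|y(t)|\le1\qquad(t\le0).
\ee

{\em The interval $(0,c]$.} Here $y''=k^2y$ with $k(t)=\sqrt{c/t-1}$, so $y$ is increasing
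and $y(t)\ge t$. The ratio $\varphi=y'/y$ satisfies $\varphi'=k^2-\varphi^2$ and exceeds
$k$ near $0$. At a first point of $(0,c)$ where $\varphi=k$, we would have
$(\varphi-k)'=-k'>0$, which is impossible. Thus $\varphi>k$ on $(0,c)$. Since
$\int_0^ck=\pi c/2$ and $\int_0^{1/c}k\le2$,
\be\label{eq:growth}
y(c)\ge c^{-1}e^{\pi c/2-2}.
\ee

{\em The turning point.} Write $t=c+c^{1/3}z$ and $y_c(z)=y(t)/y(c)$. Then
$$
y_c''+Qy_c=0,\qquad Q(z)=\frac z{1+c^{-2/3}z}.
$$
On $[-c^{2/3},0]$ we have $0\le y_c\le1$, and $y_c(0)=1$. The equation bounds $y_c''$ on
$[-1,0]$, so $y_c'(0)$ is bounded. Every subsequence therefore has a further subsequence
that converges, locally uniformly with first derivatives, to a solution of $Y''+zY=0$
that is bounded for $z\le0$ and has $Y(0)=1$. There is only one such solution, so
\be\label{eq:toairy}
y_c(z)\to\Ai(-z)/\Ai(0)
\ee
in this sense. The first positive zero $z_c$ of $y_c$ tends to $\alpha$. Also
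$y_c''\ge y_c$ on $(-c^{2/3},-1]$ and $y_c(-c^{2/3})=0$, so the maximum principle gives
\be\label{eq:left}
0\le y_c(z)\le e^{z+1}\qquad(-c^{2/3}\le z\le-1).
\ee

{\em The oscillatory region.} We use an energy function of Sonin's type. For $z\ge1$ let
$r=Q^{-1/2}$ and
$$
\mathcal E=r\,y_c'^2-r'y_cy_c'+\left(\frac1r+\frac{r''}2\right)y_c^2 .
$$
Differentiation gives $\mathcal E'=\frac12r'''y_c^2$. The function
$h=-r'/r=\frac12\left(z^{-1}-(z+c^{2/3})^{-1}\right)$ has $h>0$, $h'<0$ and $h''>0$. Hence
$$
r''=(h^2-h')r\ge r'^2/r,\qquad r'''=(3hh'-h''-h^3)r<0 .
$$
So $\mathcal E$ is nonincreasing, and completing the square shows $\mathcal E\ge y_c^2/r$.
By (\ref{eq:toairy}), $\mathcal E(1)$ is bounded in $c$. Therefore
\be\label{eq:right}
y_c(z)^2\le K\left(z^{-1/2}+c^{-1/3}\right)\qquad(z\ge1).
\ee

With these estimates in hand, define
$$
f(t)=\frac{y_c(z)}{z-z_c}\,\sinc^{2c}\left(\frac{t-c}{2c^2}\right),\qquad R=c^3-1 ,
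$$
and let $g_1$ be the probability density proportional to $f^2\mathbf 1_{[0,R]}$. The power
of $\sinc$ is at most $1$ and tends to $1$ uniformly for bounded $z$. By (\ref{eq:toairy}),
(\ref{eq:left}) and (\ref{eq:right}),
\be\label{eq:norm}
c^{-1/3}\int_0^Rf^2\,dt\ \to\ \frac1{\Ai(0)^2}\int\frac{\Ai(-z)^2}{(z-\alpha)^2}\,dz\ \in(0,\infty).
\ee
Similarly, using (\ref{eq:zero}),
$$
c^{-1/3}\int_0^R(z-z_c)f^2\,dt\ \to\ \frac1{\Ai(0)^2}\int\frac{\Ai(-z)^2}{z-\alpha}\,dz=0 .
$$
This passage to the limit is justified because, for large $z_0$, the region $|z|>z_0$
contributes $O(z_0^{-1/2}+c^{-1/3}\log c)$ to the left side. It follows that $g_1$ has mean
$c+(\alpha+o(1))c^{1/3}$.

Very little of the mass of $f^2$ lies outside $[0,R]$. By (\ref{eq:neg}) and
(\ref{eq:growth}), the integral over $t<0$ is $O(c^{5/3}e^{-\pi c})$. For $t>R$ the argument
of $\sinc$ exceeds $e$, so by (\ref{eq:right}) the integral over $t>R$ is
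$O(c^{1/3}e^{-4c})$.

The function $f$ is entire, of exponential type at most $1+1/c$, and square integrable on
the real axis. By the Paley--Wiener theorem \cite{pw}, $\hat f$ is supported in
$|\omega|\le1+1/c$. Hence the transform of $f^2$ vanishes for
$$
|\omega|\ge W:=2+2/c .
$$
At these frequencies the transform of $f^2\mathbf 1_{[0,R]}$ is bounded by the mass outside
$[0,R]$. In view of (\ref{eq:norm}), $|\hat g_1(\omega)|\le c^2e^{-\pi c}$ for $|\omega|\ge W$.

Finally, let $g_0$ be the convolution of $g_1$ with $2c$ uniform densities on $[0,1/(2c)]$.
This adds $\frac12$ to the mean and multiplies the modulus of the transform by
$|\sinc(\omega/(4c))|^{2c}$. We record the outcome.

\begin{lemma}\label{lem:g0}
For all large integers $c$ there is a continuous probability density $g_0$, supported in
$[0,c^3]$ and with mean $c+(\alpha+o(1))c^{1/3}$, such that
$$
|\hat g_0(\omega)|\le c^2e^{-\pi c}\min\left\{1,(4c/|\omega|)^{2c}\right\}
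\qquad(|\omega|\ge W).
$$
\end{lemma}

\subsection{Comparison with Poisson Arrivals}

Fix an emission schedule $\tv\in[0,\tau]^M$ and let $\xi=\sum_m\delta_{t_m}$. Write
$\mathcal W_\tv$ for the law of the set of arrival times, $\Pi[\nu]$ for the law of a Poisson
process with integrable intensity $\nu$, and $\KL$ for relative entropy. The calculation below
is in the spirit of the point-process treatment of queues in \cite{sv}.

Suppose first that the delay density is $g_{\rm e}$ alone. Let $N(s)$ be the number of quanta
in transit just before time $s$. It is a sum of independent Bernoulli variables, with mean
$\bar N(s)=(g_{\rm e}*\xi)(s)$ for almost every $s$ and variance at most $\bar N(s)$. Counting
the admissible matchings of arrivals to emissions, as in \cite{rms}, shows that the sorted
arrivals have density
$$
\exp\left(-\int N(s)\,ds\right)\prod_mN(\vec s_m).
$$
The density of $\Pi[\bar N]$ on sorted $M$-point configurations is the same expression with
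$\bar N$ in place of $N$. Arrivals occur at conditional rate $N(s)$, and
$E\int N=\int\bar N=M$. Hence
$$
\KL(\mathcal W_\tv\|\Pi[\bar N])=\int E\left[N(s)\log\frac{N(s)}{\bar N(s)}\right]ds .
$$
By Jensen's inequality with weight $N/\bar N$, the integrand is at most
$$
\bar N\log\frac{EN^2}{\bar N^2}\le\bar N\log\left(1+\frac1{\bar N}\right)
\le\min\{1,\bar N^{1/2}\}.
$$
Since $\bar N(s)\le Me^{-(s-\tau)}$ for $s>\tau$, the integral is at most $\tau+\log M+2$.

Now delay every point independently according to $\kappa*g_0$. This cannot increase relative
entropy, and it takes $\Pi[\bar N]$ to $\Pi[g_{\rm e}*\nu]$, where
$$
\nu=\kappa*g_0*\xi .
$$
So for the density $g_c$ we have $\KL(\mathcal W_\tv\|\Pi[g_{\rm e}*\nu])\le\tau+\log M+2$.

Let $\tilde\nu\ge\nu$ be integrable, and put $\psi(a,b)=a\log(a/b)-a+b$, with $\psi(0,b)=b$.
The log-likelihood ratio of two Poisson processes is affine in the counting measure, and
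$\mathcal W_\tv$ has mean intensity $g_{\rm e}*\nu$. Replacing $\Pi[g_{\rm e}*\nu]$ by
$\Pi[g_{\rm e}*\tilde\nu]$ therefore adds exactly
$\int\psi(g_{\rm e}*\nu,g_{\rm e}*\tilde\nu)$ to the relative entropy. By joint convexity of
$\psi$, this is at most $\int\psi(\nu,\tilde\nu)$. We conclude:

\begin{lemma}\label{lem:poisson}
For first-passage density $g_c$, every $\tv\in[0,\tau]^M$ and every integrable
$\tilde\nu\ge\nu$,
$$
\KL(\mathcal W_\tv\|\Pi[g_{\rm e}*\tilde\nu])\le\tau+\log M+2+\int\psi(\nu,\tilde\nu)\,dt .
$$
\end{lemma}

\subsection{Counting Arrival Intensities}

We next find a small collection of functions $\tilde\nu$ that serves all schedules, including
those that concentrate their quanta in large bursts. Assume that
\be\label{eq:rho}
\rho\le c^{-52}e^{2\pi c},
\ee
and put $B=J=c^4$ and $P=B+c^3$. Note that $A=JB$.

{\em A single block.} Let $\vartheta$ be a probability measure on $[0,B)$. The function
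$g_0*\vartheta$ is continuous and supported in $[0,P]$. On that interval it equals the
absolutely convergent series
$$
\frac1P\sum_j\hat g_0(\omega_j)\hat\vartheta(\omega_j)e^{i\omega_jt},\qquad\omega_j=2\pi j/P .
$$
Given $W'\ge W$ and $\eta\in(0,1]$, discard the terms with $|\omega_j|>W'$. For
$0<\omega_j\le W'$, round the real and imaginary parts of $\hat\vartheta(\omega_j)$ toward
zero to multiples of $\eta$, and use the conjugate value at $-\omega_j$. At most
$(3/\eta)^{W'P/\pi}$ trigonometric polynomials can result. We have
$P^{-1}\sum_{|\omega_j|>2}\omega_j^{-2}\le1$, so by Lemma~\ref{lem:g0} the uniform error is at
most
$$
W'\eta+16c^4e^{-\pi c}\min\{1,(4c/W')^{2c-2}\}.
$$

We make two choices of the parameters:
$$
\begin{array}{lll}
(W',\eta)=(W,e^{-\pi c}),&\text{with error at most }\epsilon_1/2,&\epsilon_1=c^5e^{-\pi c};\\[2pt]
(W',\eta)=(c^2,e^{-3\pi c}),&\text{with error at most }\epsilon_2/2,&\epsilon_2=e^{-2\pi c}.
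\end{array}
$$
Add $\epsilon_i/2$ to each polynomial and set it to zero outside $[0,P]$. This gives a coarse
family $\mathcal F_1$ and a fine family $\mathcal F_2$, with
\be\label{eq:sizes}
\log|\mathcal F_1|\le(2c+K)B,\qquad\log|\mathcal F_2|\le4c^3B .
\ee
For every $\vartheta$ and $i=1,2$, some $F\in\mathcal F_i$ satisfies
\be\label{eq:bracket}
0\le F-g_0*\vartheta\le\epsilon_i\mathbf 1_{[0,P]} .
\ee

{\em The whole schedule.} Cover $[0,\tau]$ by the $L=\lfloor\tau/B\rfloor+1$ blocks
$[bB,(b+1)B)$, and take $M$ large enough that $L\ge J$. Let $\xi_b$ be the restriction of
$\xi$ to block $b$ and let $n_b$ be its mass, with $n_b=0$ for $b<0$. Call block $b$
{\em ordinary} if
\be\label{eq:ordinary}
n_b\le\sum_{j=2}^Jn_{b-j},
\ee
and a {\em surge} otherwise. For each nonempty block, normalize $\xi_b$, shift it to $[0,B)$,
and choose $F_b$ as in (\ref{eq:bracket}). Use $\mathcal F_1$ for an ordinary block and
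$\mathcal F_2$ for a surge. Define
$$
\tilde\nu=\kappa*\sum_bn_bF_b(\,\cdot-bB)\ \ge\ \nu .
$$

Surges are rare. Within a group of $J$ consecutive blocks, each surge contains more quanta than
all earlier surges of the same parity combined. So $k$ surges of one parity require at least
$2^k-1$ quanta, and a group with $n$ quanta has at most $2\log_2(1+n)$ surges. There are
$\lceil L/J\rceil$ groups, holding on average at most $\rho BJ$ quanta each. By concavity and
(\ref{eq:rho}), the number of surges is at most
$$
2\lceil L/J\rceil\log_2(1+\rho BJ)\le KcL/J .
$$

The number of possible sequences $(n_b)$ is at most $\binom{M+L}{L}\le[e(1+\rho B)]^L$, and this
sequence determines which blocks are surges. Let $\mathcal N$ be the set of all $\tilde\nu$ that
arise from some schedule. By (\ref{eq:sizes}),
\be\label{eq:count}
\log|\mathcal N|\le KcL+(2c+K)BL+\frac{KcL}J\cdot4c^3B\le(2c+K)BL .
\ee

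{\em The approximation error.} Write $\tilde\nu-\nu=d_1+d_2$, where $d_1\ge0$ comes from the
ordinary blocks and $d_2\ge0$ from the surges. Then $\int d_2\le\epsilon_2PM$.

To bound $d_1$, let $\phi_b(t)=e^{-(t-bB)/A}\mathbf 1_{t\ge bB}$ and $\nu_b=\kappa*g_0*\xi_b$.
From the definition of $\kappa$,
$$
\kappa*\mathbf 1_{[bB,\,bB+P]}\le(1+P/A^2)e^{P/A}\phi_b\le2\phi_b .
$$
Also, $g_0*\xi_b$ has mass $n_b$ and is supported in $[bB,(b+2)B]$. Hence
$\nu_b(t)\ge A^{-2}n_be^{-(t-bB)/A}$ for $t\ge(b+2)B$. Since $JB=A$, this gives
$$
n_b\phi_{b+j}\le eA^2\nu_b\qquad(2\le j\le J).
$$
Using (\ref{eq:ordinary}), we obtain
$$
d_1\le2\epsilon_1\sum_b\sum_{j=2}^Jn_{b-j}\phi_b\le2eJA^2\epsilon_1\,\nu\le c^{26}e^{-\pi c}\,\nu .
$$
Where $\nu>0$ we have
$\psi(\nu,\tilde\nu)\le d_2+d_1-\nu\log(1+d_1/\nu)\le d_2+d_1^2/\nu$. Where $\nu=0$ we have
$\psi(\nu,\tilde\nu)=d_2$. As $\int\nu=M=\rho\tau$, condition (\ref{eq:rho}) yields
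\be\label{eq:error}
\int\psi(\nu,\tilde\nu)\,dt\le(P+c^{52})e^{-2\pi c}M\le2\tau .
\ee

\subsection{The Worst-Case Capacity}

We finish with the standard covering bound on mutual information (see, for example,
\cite{yb}). Let $\mathcal Q$ be the uniform mixture of the laws $\Pi[g_{\rm e}*\tilde\nu]$ over
$\tilde\nu\in\mathcal N$. For any input, $I(\Svv;\Tmat)\le\sup_\tv\KL(\mathcal W_\tv\|\mathcal Q)$.
Each component of the mixture is at most $|\mathcal N|\,\mathcal Q$ as a measure.
Lemma~\ref{lem:poisson} and (\ref{eq:error}) therefore give
$$
I(\Svv;\Tmat)\le\log|\mathcal N|+3\tau+\log M+2 .
$$
As $M\to\infty$ we have $BL/\tau\to1$. By (\ref{eq:count}), the density $g_c$ has
\be\label{eq:upper}
C_t\le2c+K
\ee
whenever (\ref{eq:rho}) holds.

Given a small $\chi$, let $c$ be the least positive integer with $c^{-52}e^{2\pi c}\ge1/\chi$.
Then $c=\ell+O(\log\ell)$. Choose the unit of time so that $1/\lambda$ equals the mean of $g_c$,
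which is $c+(\alpha+o(1))c^{1/3}$ by (\ref{eq:gc}) and Lemma~\ref{lem:g0}. Then
$\rho=\lambda/\chi\le1/\chi$, so (\ref{eq:rho}) holds and
$$
\frac{C_t}\lambda\le(2c+K)\left(c+(\alpha+o(1))c^{1/3}\right)=2\ell^2+(2\alpha+o(1))\ell^{4/3}.
$$
Together with Theorem~\ref{thm:lower}, this establishes our main result.

\begin{theorem}\label{thm:main}
{\bf [Worst-case capacity at heavy load]}

Let $\chi=\lambda/\rho$ and $\ell=\frac1{2\pi}\log(1/\chi)$, and let $-\alpha$ be the first zero
of $\Ai$. As $\chi\to0$, the infimum of the capacity (\ref{eq:cap}) over all first-passage
densities on $[0,\infty)$ with mean $1/\lambda$ is
$$
C_t^*=\lambda\left[2\ell^2+(2\alpha+o(1))\,\ell^{4/3}\right]
$$
nats per unit time. Equivalently, it is $\chi\,[\,2\ell^2+(2\alpha+o(1))\,\ell^{4/3}\,]$ nats per
quantum. The expansion is attained by the densities (\ref{eq:gc}), rescaled to have mean
$1/\lambda$, with $c=\ell+O(\log\ell)$ chosen as above.
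\end{theorem}

\section{Discussion \& Conclusion}

A finite mean delay, with no other knowledge of the density, guarantees a rate that grows as the
square of the logarithm of the emission rate. The two logarithms have separate origins. Counting
noise leaves about $\frac12\log(1/\chi)=\pi\ell$ nats in each real dimension of the passband. The
medium needs time to suppress a frequency to the level of that noise, and the worst medium still
passes about $2\ell/\pi$ dimensions per mean passage time. The product is $2\ell^2$. The Airy term
is the extra delay needed to do this with a nonnegative density.

The lower bounds plotted in \cite{rms} peak at a finite emission rate, and its authors asked
whether the capacity does too. Theorem~\ref{thm:explicit} shows that the peak belongs to those
bounds: $C_t\to\infty$ as $\rho\to\infty$ for every density with finite mean.
Theorem~\ref{thm:main} also gives the cost of this growth. To guarantee $k$ nats per mean passage
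time against every density, the source must emit $\exp\left((\pi\sqrt2+o(1))\sqrt k\right)$ quanta
in that time, as $k\to\infty$.

The result has limits. The extremal densities change with $\chi$, and we do not claim that any one
fixed density has capacity as small as (\ref{eq:intro}) at all heavy loads. The $o(1)$ term comes
from compactness arguments and has no explicit rate, so Theorem~\ref{thm:explicit} is the bound to
use for numerical work. At light load we do not improve on \cite{rms}. The order of the next term
in (\ref{eq:intro}), and the exact worst-case density at a given finite load, remain open.

\begin{thebibliography}{99}
\small
\bibitem{rms} C.~Rose, S.~Mian and R.~Song. Timing channels with multiple identical quanta.
arXiv:1208.1070, 2012.
\bibitem{av} V.~Anantharam and S.~Verd\'u. Bits through queues. {\em IEEE Trans. Inform. Theory},
42(1):4--18, 1996.
\bibitem{sv} R.~Sundaresan and S.~Verd\'u. Capacity of queues via point-process channels.
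{\em IEEE Trans. Inform. Theory}, 52(6):2697--2709, 2006.
\bibitem{rm1} C.~Rose and I.~S.~Mian. Inscribed matter communication: Part I. arXiv:1606.05023, 2016.
\bibitem{rm2} C.~Rose and I.~S.~Mian. Inscribed matter communication: Part II. arXiv:1606.05036, 2016.
\bibitem{eckford} A.~W.~Eckford. Nanoscale communication with Brownian motion. arXiv:cs/0703034, 2007.
\bibitem{ks} S.~Khanna and M.~Sudan. Delays and the capacity of continuous-time channels.
arXiv:1105.3425, 2011.
\bibitem{ec} A.~W.~Eckford and C.-B.~Chae. Scaling laws for molecular communication.
arXiv:1404.0346, 2014.
\bibitem{fmeg} N.~Farsad, Y.~Murin, A.~Eckford and A.~Goldsmith. Capacity limits of diffusion-based
molecular timing channels. arXiv:1602.07757, 2016.
\bibitem{pw} R.~E.~A.~C.~Paley and N.~Wiener. {\em Fourier Transforms in the Complex Domain}.
American Mathematical Society, 1934.
\bibitem{ow} L.~H.~Ozarow and A.~D.~Wyner. On the capacity of the Gaussian channel with a finite
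number of input levels. {\em IEEE Trans. Inform. Theory}, 36(6):1426--1428, 1990.
\bibitem{cover} T.~M.~Cover and J.~A.~Thomas. {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{gs} U.~Grenander and G.~Szeg\H o. {\em Toeplitz Forms and Their Applications}. University of
California Press, 1958.
\bibitem{garnett} J.~B.~Garnett. {\em Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{ll} E.~Levin and D.~S.~Lubinsky. On the Airy reproducing kernel, sampling series, and
quadrature formula. {\em Integral Equations Operator Theory}, 63:427--438, 2009.
\bibitem{dlmf} F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert and C.~W.~Clark, eds. {\em NIST Handbook of
Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{szego} G.~Szeg\H o. {\em Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of
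convergence. {\em Ann. Statist.}, 27(5):1564--1599, 1999.
\end{thebibliography}
\end{document}
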